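\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\supp}{supp}
\def\Ce{\mathbb{C}}
\def\Tc{\mathcal{T}}
\def\Uc{\mathcal{U}}

\begin{document}

\title{Shuffled Multi-Channel Sparse Signal Recovery from One Polynomial Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When several sources are recorded together, their samples may end up in the wrong channels. Koka, Tsakiris, Muma and B\'ejar Haro showed that $M$ distinct off-grid spike trains with $K$ locations in total are still determined by $N\geq MK$ samples per channel, provided that no location cancels in their sum. Their proof combines Prony's method, the Cauchy determinant and a uniqueness theorem for cross-channel unlabeled sensing. We replace all three by one polynomial identity, which is proved by counting degrees. For a single channel the identity determines the locations, and for $M$ channels it undoes the shuffling. The proof is self-contained and gives slightly more: the channels need not be distinct, and $\max\{2K,M(K-1)+1\}$ samples suffice. With one sample fewer, uniqueness fails for every $M$ and $K$.
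\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{A}{multi-channel} signal is \emph{shuffled} if, at each sampling instant, its values are distributed over the channels by an unknown permutation. Koka \textit{et al.}~\cite{koka2024} introduced this model for measurements of moving targets that are easily confused, such as neurons in calcium imaging.

Their main result \cite[Thm.~2]{koka2024} concerns $M\geq2$ distinct signals in $\Ce^N$, each consisting of the samples of a lowpass filtered stream of Diracs on $[0,1)$. Suppose that the Diracs occupy $K$ locations $t$ in total, that each satisfies $e^{-j2\pi Nt}\neq\pm1$, and that none disappears when the channels are added. The theorem says that, for $N\geq MK$, the shuffled samples determine the locations and weights of every channel, up to the order of the channels.

The proof in \cite{koka2024} has three separate parts. Prony's method, which is quoted, finds the locations from the sum of the channels. Cauchy's determinant formula shows that all $K\times K$ minors of the resulting sensing matrix are nonzero. Finally, a pigeonhole argument pairs each channel with a channel of any competing solution on at least $K$ samples, and distinctness makes this pairing a bijection.

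Here, we never select samples or pair up channels. We turn each channel into a polynomial $P_m(z)$ and form $\prod_m(w-P_m(z))$. Shuffling does not change the values of this product at the $N$th roots of unity $z$, and its degree in $z$ is less than $N$. The data therefore determine the product, and hence its factors.

\paragraph*{Main Contributions}
(i) We derive \cite[Thm.~2]{koka2024} from one short lemma, applied twice. It uses only the geometric sum and elementary facts about the roots of a polynomial. (ii) With no extra work, the proof removes the distinctness hypothesis, allows $e^{-j2\pi Nt}=-1$, and lowers $MK$ to $\max\{2K,M(K-1)+1\}$. (iii) We show that this bound cannot be lowered further.

\paragraph*{Organization}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:known} sets up the model and proves the lemma, and Section~\ref{sec:main} deduces the theorem. These two sections contain the entire proof. Section~\ref{sec:tight} treats tightness, and Section~\ref{sec:conclusion} concludes.

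\paragraph*{Notation}
We write $j$ for the imaginary unit, $\omega=e^{j2\pi/N}$, and $v_t=e^{-j2\pi t}$ for $t\in[0,1)$, so that distinct $t$ give distinct $v_t$. Channels are indexed by $m=1,\dots,M$, and samples and frequencies by $n,\ell=0,\dots,N-1$. Sets are calligraphic, $\supp a$ is the set on which a function $a$ is nonzero, and $\Ce(z)$ is the field of rational functions.

\section{Related Work}
\label{sec:related}
We recall the closest results and the origins of the ideas that we use.

\paragraph*{Unlabeled Sensing}
Recovery from linear measurements in unknown order was studied in \cite{unnikrishnan2018}, and the cross-channel version in \cite[Thm.~1]{koka2024}. The latter was extended in \cite{koka2025} to unions of subspaces, with sample bounds that depend on pairs of channels. That proof again uses the pigeonhole principle, and it takes a rank condition on submatrices as a hypothesis. For a known real $N\times K$ sensing matrix with nonzero maximal minors, Dym \textit{et al.}~\cite[Thm.~4]{dym2025} showed by counting that $N\geq M(K-1)+1$ suffices. Results of this kind go back to the determination of point sets from their projections \cite{renyi1952}. The number $M(K-1)+1$ is thus not new. These counting arguments cover more general sensing matrices than our lemma does. To apply them to spike trains, however, one must still deal with the unknown locations and prove the rank condition.

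\paragraph*{Polynomial Methods}
Symmetric polynomials were used in \cite{tsakiris2020} to eliminate the permutation in shuffled regression. The idea of encoding several polynomials as the linear factors of one bivariate polynomial, in order to recover them from mixed values, is taken from Ar, Lipton, Rubinfeld and Sudan \cite{ar1992}.

\paragraph*{Continuous-Time Sparse Signals}
That $2K$ consecutive Fourier coefficients determine $K$ Diracs is classical \cite{prony1795,vetterli2002}. The geometric sum that turns the discrete Fourier transform (DFT) of an exponential sum into samples of a rational function underlies the ESPIRA method \cite{derevianko2021}, and it also appears in \cite[Lem.~3]{koka2024}. From \cite{koka2024} we keep the idea of adding the channels to find the locations. What we add is the observation that, once the denominator is cleared, the product used in \cite{ar1992} does the work of all three parts of the earlier proof. No cited result is needed in our proofs.

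\section{Cross-Channel Unlabeled Sensing of\\ Spike Trains}
\label{sec:known}
\subsection{Signal and Shuffling Model}
We describe a stream of Diracs $\sum_t a(t)\,\delta(\cdot-t)$ by its weight function $a$, which records both the locations and the weights.

\begin{definition}[\textbf{Spike Train}]
\label{def:train}
A location $t\in[0,1)$ is off-grid if $v_t^N\neq1$. A spike train is a function $a:[0,1)\to\Ce$ supported on finitely many off-grid locations. Its samples are
\begin{equation}
\label{eq:samples}
x_n(a)=\frac1N\sum_{t}a(t)\sum_{\ell=0}^{N-1}(v_t\omega^n)^\ell .
\end{equation}
\end{definition}

Equivalently, the $\ell$th DFT coefficient of the samples is $\sum_t a(t)v_t^\ell$, which is the model of \cite{koka2024}. An \emph{$M$-channel signal} is a list $\bm a=(a_1,\dots,a_M)$ of spike trains. Its \emph{location set} is $\Tc_{\bm a}=\bigcup_m\supp a_m$, and its \emph{sum} is $a_\Sigma=\sum_m a_m$. We call $\bm a$ \emph{cancellation-free} if $\supp a_\Sigma=\Tc_{\bm a}$.

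A shuffle \cite[Def.~1]{koka2024} permutes the $M$ values at each index $n$, by a permutation that may depend on $n$. Two signals can thus explain the same observations exactly when they are related as follows.

\begin{definition}[\textbf{Indistinguishable Signals}]
Two $M$-channel signals $\bm a,\bm b$ are indistinguishable if, for every $n$, the lists $(x_n(a_m))_{m=1}^M$ and $(x_n(b_m))_{m=1}^M$ agree up to order.
\end{definition}

\subsection{Uniqueness on a Common Set of Locations}
For two channels, swapping two samples preserves their sum and their product, that is, the monic quadratic that has them as roots. The lemma applies this observation to any number of channels, including one.

\begin{lemma}
\label{lem:main}
Let $M,L\geq1$, and let $\bm a,\bm b$ be indistinguishable $M$-channel signals whose locations all lie in a set $\Uc$ of at most $L$ off-grid points. If $N>M(L-1)$, then $\bm a$ and $\bm b$ agree up to the order of the channels.
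\end{lemma}

\begin{proof}
Put $D(z)=\prod_{t\in\Uc}(1-v_tz)$. To each spike train $a$ supported in $\Uc$, attach the polynomial
\begin{equation}
\label{eq:P}
P_a(z)=\sum_{t\in\Uc}a(t)(1-v_t^N)\prod_{s\in\Uc\setminus\{t\}}(1-v_sz)
\end{equation}
of degree at most $L-1$. It determines $a$: at $z=1/v_t$ only the term of $t$ survives, and the factor multiplying $a(t)$ is nonzero. Since $(1-v_t\omega^n)\sum_{\ell=0}^{N-1}(v_t\omega^n)^\ell=1-v_t^N$, multiplying \eqref{eq:samples} by $ND(\omega^n)$ gives
\begin{equation}
\label{eq:values}
P_a(\omega^n)=ND(\omega^n)\,x_n(a).
\end{equation}
The factor $ND(\omega^n)$ is the same for all channels. By indistinguishability, the equality of polynomials in $w$
\begin{equation}
\label{eq:identity}
\prod_{m=1}^M\bigl(w-P_{a_m}(z)\bigr)=\prod_{m=1}^M\bigl(w-P_{b_m}(z)\bigr)
\end{equation}
therefore holds at the $N$ points $z=\omega^n$. Both sides have degree at most $M(L-1)<N$ in $z$, so \eqref{eq:identity} holds identically. As polynomials in $w$ over the field $\Ce(z)$, the two sides then have the same roots with the same multiplicities. Hence the $P_{b_m}$ are the $P_{a_m}$ in some order, and the $b_m$ are the $a_m$ in that order.
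\end{proof}

\section{Recovery of Shuffled Spike Trains with Unknown Locations}
\label{sec:main}
Two applications of Lemma~\ref{lem:main} now give the main result.

\begin{theorem}[\textbf{Shuffled Sparse Signal Recovery}]
\label{thm:main}
Let $M,K\geq1$, and let $\bm a,\bm b$ be indistinguishable $M$-channel signals with $|\Tc_{\bm a}|,|\Tc_{\bm b}|\leq K$. Suppose that $\bm a$ is cancellation-free and that
\begin{equation}
\label{eq:bound}
N\geq\max\{2K,\;M(K-1)+1\}.
\end{equation}
Then $\bm a$ and $\bm b$ agree up to the order of the channels.
\end{theorem}

\begin{proof}
The sums $a_\Sigma$ and $b_\Sigma$ have the same samples, and they are supported in $\Tc_{\bm a}\cup\Tc_{\bm b}$. Lemma~\ref{lem:main} with one channel and $L=2K$ gives $a_\Sigma=b_\Sigma$. Hence
\[
\Tc_{\bm a}=\supp a_\Sigma=\supp b_\Sigma\subseteq\Tc_{\bm b}.
\]
Now apply Lemma~\ref{lem:main} to $\bm a,\bm b$ with $\Uc=\Tc_{\bm b}$ and $L=K$.
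\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Thm.~2]{koka2024}, because $N\geq MK$ implies \eqref{eq:bound} when $M\geq2$. The number of locations need not be known: if a competing signal has $K'$ locations and $N\geq MK'$, use $\max\{K,K'\}$ in place of $K$. Two conventions are implicit in \cite{koka2024}. First, $M\geq2$: the proof there uses $MK\geq2K$, and Proposition~\ref{prp:tight} below shows that $N\geq K$ is not enough for one channel. Second, the locations of a channel are those with nonzero weight, since no others affect the signal.
\end{remark}

\begin{remark}
Competitors $\bm b$ with spikes on the grid may also be admitted, provided that they are cancellation-free or that $|\Tc_{\bm b}|\leq|\Tc_{\bm a}|$. Indeed, \eqref{eq:values} holds for arbitrary locations, and $P_a$ still determines $a$ at the off-grid ones. The first step of the proof then shows that $a_\Sigma-b_\Sigma$ is supported on the grid. By \eqref{eq:samples}, its weight at $n/N$ equals its $n$th sample, which is zero. So $a_\Sigma=b_\Sigma$, and either proviso gives $\Tc_{\bm b}=\Tc_{\bm a}$. Thus $\bm b$ is off-grid after all.
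\end{remark}

\section{Tightness of the Sample Bound}
\label{sec:tight}
The two terms in \eqref{eq:bound} come from the two uses of Lemma~\ref{lem:main}. Neither can be improved, even under the additional hypotheses made in \cite{koka2024}. The second example below is in the spirit of the classical pair of regular polygons with equal projections \cite{renyi1952}.

\begin{prp}
\label{prp:tight}
Suppose that (i) $M,K\geq1$ and $N=2K-1$, or (ii) $M,K\geq2$ and $N=M(K-1)$. Then there are two indistinguishable $M$-channel signals with no channel in common. Each is cancellation-free, has distinct channels, and has exactly $K$ locations, all with $v_t^N\neq\pm1$.
\end{prp}

\begin{proof}
(i) Choose a set $\Uc$ of $2K$ locations with $v_t^N\neq\pm1$. As $N<2K$, some nonzero spike train $c$ supported in $\Uc$ has all its samples equal to zero. Its support is all of $\Uc$, since otherwise Lemma~\ref{lem:main} with one channel and $L=2K-1$ would give $c=0$. Write $c=a-b$, where $a$ and $b$ have disjoint supports of size $K$. Then $a$ and $b$ have the same samples, and the signals with channels $a_m=ma$ and $b_m=mb$ are as required.

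(ii) Choose a set $\Uc$ of $K$ locations with $v_t^N\neq\pm1$, let $c$ be its indicator function, and put $\zeta=\omega^{K-1}=e^{j2\pi/M}$. The linear map $a\mapsto P_a$ in \eqref{eq:P} is injective, so by dimension it maps onto the polynomials of degree at most $K-1$. We may thus define $\bm a$ and $\bm b$ by
\[
P_{a_m}(z)=P_c(z)+\zeta^m z^{K-1},\qquad P_{b_m}(z)=P_c(z)+\zeta^m .
\]
These $2M$ polynomials are distinct. Since $\sum_m\zeta^m=0$, both signals have sum $Mc$, so they are cancellation-free with location set $\Uc$. Finally, $P_{a_m}(\omega^n)=P_{b_{m+n}}(\omega^n)$, where the channel index is read modulo $M$. As $D(\omega^n)\neq0$, \eqref{eq:values} shows that $\bm a$ and $\bm b$ are indistinguishable.
\end{proof}

For all $M,K\geq1$, one of the two cases applies when $N$ is one less than the right-hand side of \eqref{eq:bound}.

\section{Conclusion}
\label{sec:conclusion}
We derived the sampling theorem for shuffled sparse signals from the single identity \eqref{eq:identity}, and the same degree count gave the best possible sample bound. The identity also has a constructive reading. Once the locations are known, \eqref{eq:values} gives its left-hand side by interpolation from the shuffled data, so that noiseless unshuffling reduces to a polynomial factorization for any number of channels. We have not addressed whether this factorization can be carried out stably in noise.

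\end{document}
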